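# Divergence of the alternating algorithm and of alternating generalized projections in $\ell_p$ for $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1<p<\infty$ and $p\ne2$. In every infinite-dimensional real $L^p$ space we construct two closed subspaces with dense sum, and a starting point, for which the alternating algorithm of best approximation has no norm convergent subsequence. This disproves a conjecture of Stiles (1965) and shows that the $X$-greedy algorithm can diverge in these spaces. By duality, alternating generalized projections onto two subspaces with trivial intersection can stay away from the origin. So can Dykstra's algorithm and the Mann-type relaxations with arbitrary weights in $[0,1]$. Hence the anchor in the Halpern-type method of Wu and Cheng (*Fixed Point Theory Appl.* 2014:237) cannot be removed, even for linear subspaces. In $L^p(0,1)$, weak convergence can fail as well.

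**MSC:** 41A65; 46B20; 47H09; 47J25

**Keywords:** alternating algorithm; generalized projection; Halpern-type iterative method; Dykstra's algorithm; $X$-greedy algorithm

## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J:E\to E^*$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A nonempty closed convex set $U\subset E$ carries two projections. The metric projection $P_Ux$ minimizes $\|\cdot-x\|$ over $U$, and the generalized projection $\Pi_Ux$ minimizes $\phi(\cdot,x)$ over $U$ [1]. They coincide in a Hilbert space.

Generalized projections are the basic examples of relatively nonexpansive mappings. For such mappings, Matsushita and Takahashi [2] studied a Mann-type iteration, and Nilsrakoo and Saejung [3] obtained strong convergence by adding a Halpern anchor. Wu and Cheng [4] allowed a varying anchor and included the resolvent of a maximal monotone operator. For two intersecting closed convex sets $U$ and $V$, their method reads
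$$w_{n+1}=\Pi_UJ^{-1}\bigl(\alpha_nJu_n+(1-\alpha_n)(\beta_nJw_n+(1-\beta_n)J\Pi_Vw_n)\bigr),\tag{1.1}$$
with $\alpha_n,\beta_n\in(0,1)$. It converges strongly to $\Pi_{U\cap V}u$ if $u_n\to u$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\beta_n(1-\beta_n)>0$. Without the anchor it becomes
$$w_{n+1}=\Pi_UJ^{-1}\bigl(\beta_nJw_n+(1-\beta_n)J\Pi_Vw_n\bigr),\tag{1.2}$$
which for $\beta_n=0$ is the method of alternating generalized projections.

In Hilbert space, alternating projections onto convex sets may fail to converge in norm, as Hundal [5] showed. For closed *subspaces* they always converge, by von Neumann's theorem [6], so no anchor is needed. Whether this remains true in Banach spaces is an old question. It is dual to the convergence problem for the *alternating algorithm*
$$z_{n+1}=(I-P_M)(I-P_N)z_n,\tag{1.3}$$
where $M$ and $N$ are closed subspaces and the expected limit is $z_0-P_{\overline{M+N}}\,z_0$. Stiles [7] proved convergence in finite dimensions and conjectured it for every uniformly convex and uniformly smooth space (see the account in [8]). Deutsch [9] proved it when $M+N$ is closed, and Pinkus [10] treated finitely many subspaces with closed sum. Bargetz and Medjic [8] used the duality with Bregman projections to give a condition for linear convergence.

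A related problem asks in which spaces the $X$-greedy algorithm converges for every dictionary (see Temlyakov [11, Chapter 6]). Jones [12] proved convergence in Hilbert spaces, and Livshits [13] constructed a smooth space in which it fails. Ganichev and Kalton [14] proved that a different method, the weak dual greedy algorithm, converges in $L^p$. Dilworth *et al.* [15] obtained weak convergence of the $X$-greedy algorithm in a class of spaces containing $\ell_p$. As far as we know, both Stiles' conjecture and the norm convergence of the $X$-greedy algorithm in $\ell_p$ and $L^p$ have remained open.

Prompted by the role of the anchor in [4], we answer both questions in the negative in every infinite-dimensional $L^p$ space with $1<p<\infty$, $p\neq2$. One pair of subspaces and one starting point defeat (1.2) for all choices of $\{\beta_n\}\subset[0,1]$.

We borrow from Hundal [5], Paszkiewicz [16], and Kopecká and Müller [17] the idea of turning a vector through infinitely many right angles by small steps. The small steps must be taken in a prescribed order, which two subspaces of a Hilbert space cannot enforce. Our new ingredient is a finite-dimensional switch that enforces the order. It uses the fact that the second derivative of $|t|^p$ depends on $t$.

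Section 2 collects the tools. Section 3 contains the construction and its consequences. In Section 4 we show that weak convergence can fail in $L^p(0,1)$, $p\ne2$, and that Stiles' conjecture fails for some norms on $\ell_2$ arbitrarily close to the Euclidean one.

## 2 Preliminaries

All spaces are real, $1<p<\infty$, $q=p/(p-1)$ and $\bar p=\max\{p,2\}$. We write $M^\perp$ for the annihilator of $M$. Put $j(t)=|t|^{p-1}\operatorname{sgn}t$, and apply $j$ to functions pointwise. We use the following standard facts (see [18, 19]).

- (p1) If $E$ is uniformly convex and uniformly smooth, then $J$ is a norm-preserving homeomorphism onto $E^*$, and $J^{-1}$ is the duality mapping of $E^*$.
- (p2) In an $L^p$ space, $Jx=\|x\|^{2-p}j(x)$ for $x\neq0$, and $j:L^p\to L^q$ is uniformly continuous on bounded sets.
- (p3) In an $L^p$ space, $\|y\|^p\ge\|x\|^p+p\langle y-x,j(x)\rangle$.
- (p4) Every finite-dimensional normed space has an Auerbach basis. It consists of unit vectors, and each coefficient of a vector $x$ has modulus at most $\|x\|$.

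In the next two lemmas, $E$ is uniformly convex and uniformly smooth.

**Lemma 2.1** (see [1, 8]) *Let $M$ and $U$ be closed subspaces of $E$, and let $x\in E$.*

1. *$z=x-P_Mx$ if and only if $x-z\in M$ and $Jz\in M^\perp$.*
2. *$J\Pi_Ux=Jx-P_{U^\perp}Jx$.*

*Proof* The first assertion is the optimality condition for $P_M$. Likewise, $w=\Pi_Ux$ if and only if $w\in U$ and $Jx-Jw\in U^\perp$. By (p1), this is the first criterion for the subspace $U^\perp$ of $E^*$. $\square$

**Lemma 2.2** *Suppose that $E=E_0\oplus E_1$ with closed summands, and that $Jz\in E_1^\perp$ for all $z\in E_0$. If $M\subset E_0$ is a closed subspace, then $P_{M\oplus E_1}z=P_Mz$ for all $z\in E_0$.*

*Proof* The functional $J(z-P_Mz)$ annihilates both $M$ and $E_1$. Apply Lemma 2.1. $\square$

**Lemma 2.3** *There is a constant $C$, depending only on $p$, such that all $x,y$ in the unit ball of an $L^p$ space satisfy*
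$$\|x-y\|^{\bar p}\le C\Bigl(\|x\|^p+\|y\|^p-2\Bigl\|\frac{x+y}2\Bigr\|^p\Bigr).$$

*Proof* For $p\ge2$ this is Clarkson's inequality. For $p<2$, put $h=|x|+|y|$. The lower bound for the second derivative of $|t|^p$ shows that the bracket is at least $\frac{p(p-1)}4\int_{h>0}|x-y|^2h^{p-2}$. Hölder's inequality gives $\|x-y\|^2\le\|h\|^{2-p}\int_{h>0}|x-y|^2h^{p-2}$. $\square$

**Lemma 2.4** *Let $e,e'$ be disjointly supported unit vectors of an $L^p$ space. For $0\le\gamma\le\pi/2$, put $v(\gamma)=(\cos\gamma)^{2/p}e+(\sin\gamma)^{2/p}e'$. Then $\|v(\gamma)\|=1$ and*
$$0\le1-\langle v(\gamma),j(v(\gamma'))\rangle\le(\gamma-\gamma')^2 .$$

*Proof* For $a,b\ge0$, the number $a/p+b/q-a^{1/p}b^{1/q}$ is nonnegative, and so is the number obtained by interchanging $p$ and $q$. Their sum is at most $(\sqrt a-\sqrt b)^2$, so each of them is. Apply this to $(\cos^2\gamma,\cos^2\gamma')$ and to $(\sin^2\gamma,\sin^2\gamma')$, and add. $\square$

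## 3 Divergence theorems

We study the relaxed alternating algorithm
$$z_{n+1}=(I-P_M)(z_n-\theta_nP_Nz_n),\qquad\theta_n\in[0,1],\quad n\ge0.\tag{3.1}$$
The choice $\theta_n=1$ gives (1.3).

**Theorem 3.1** *Let $E$ be an infinite-dimensional $L^p$ space, where $1<p<\infty$ and $p\ne2$. There are closed subspaces $M,N$ with $\overline{M+N}=E$, and a point $z_0$ with $P_Mz_0=0$, such that for every $\{\theta_n\}\subset[0,1]$ the sequence (3.1) satisfies*
$$\|z_n\|\ge\tfrac12\quad\text{for all }n.$$
*If $\sum\theta_n=\infty$, then $\{z_n\}$ has no norm convergent subsequence.*

We deduce this from a more flexible statement, which is used again in Section 4.

**Proposition 3.2** *Let $Y$ be an $L^p$ space, where $1<p<\infty$ and $p\ne2$. Suppose that subspaces $Y_l\subset Y$ and unit vectors $e_l\in Y_l$ satisfy, for all $l\ge1$,*

- (h1) *$Y_l\subset Y_{l+1}$ and $\dim Y_l\le2^{l+1}$;*
- (h2) *$e_l$ and $e_{l+1}$ are disjointly supported;*
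- (h3) *$j(e_{l+1})\in Y_l^\perp$.*

*Then there are closed subspaces $M,N$ of $E=Y\oplus_p\ell_p$, and a point $z_0$ with $P_Mz_0=0$, with the following properties. The space $\overline{M+N}$ contains every $Y_l\oplus\ell_p$. Whenever $\{\theta_n\}\subset[0,1]$ and $\sum\theta_n=\infty$, the $Y$-components $x_n$ of the sequence (3.1) satisfy:*

1. *$\|x_n\|$ is nonincreasing, with limit $\rho\ge\frac12$;*
2. *$\|x_{k_l}-\rho e_l\|\to0$ for some indices $k_l\to\infty$;*
3. *$\{x_n\}$ has no norm convergent subsequence.*

The plan is as follows. We choose unit vectors $v_i$ that pass slowly through $e_l,e_{l+1},\dots$. The coordinates of $\ell_p$ are grouped into blocks, each of which acts as a switch for one direction in $Y$. During the $i$th time window, the switches with index $i$ are open and drive $x_n$ to a multiple of $v_i$. They then remain almost closed until their directions can no longer do harm.

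*Proof* The letter $C$ and the constants in $O(\cdot)$ depend only on $p$. We fix an integer $l_0\ge9$, to be taken sufficiently large in terms of $p$, and put $i_0=l_0^3$. There are four steps.

**Step 1. The path.** For $i>i_0$, let $l=l(i)$ be determined by $l^3<i\le(l+1)^3$. Put
$$\gamma_i=\frac\pi2\cdot\frac{i-l^3}{(l+1)^3-l^3},\qquad v_i=(\cos\gamma_i)^{2/p}e_l+(\sin\gamma_i)^{2/p}e_{l+1},\qquad f_i=j(v_i).$$
Also put $v_{i_0}=e_{l_0}$. Then $\|v_i\|=\|f_i\|=\langle v_i,f_i\rangle=1$ and $v_{l^3}=e_l$. Since $(l+1)^3-l^3\ge3l^2$, Lemma 2.4 gives
$$\sum_{i>i_0}\bigl(1-\langle v_{i-1},f_i\rangle\bigr)\le\sum_{l\ge l_0}l^{-2}.\tag{3.2}$$

Let $K_i=Y_{l+1}\cap\ker f_i$, and choose an Auerbach basis $B_i$ of $K_i$. By (h1), $|B_i|\le4\cdot2^{i^{1/3}}$. By (h2), $f_i$ is a linear combination of $j(e_l)$ and $j(e_{l+1})$, so it annihilates $Y_{l-1}$. Therefore
$$f_i\in K_k^\perp\quad\text{if }k=i\text{ or }i_0<k\le(l(i)-1)^3.\tag{3.3}$$

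**Step 2. The subspaces.** Put $m=\lceil2/|p-2|\rceil$ and $\nu=\min\{1,q-1\}$. Define
$$\varepsilon_i=e^{-i},\qquad S_i=e^{2i^2},\qquad T_i=e^{2i(i+1)},\qquad i^+=(l(i)+2)^3 .$$
Thus $T_{i-1}=\varepsilon_i^2S_i$ and $T_i=\varepsilon_i^{-2}S_i$.

Fix $i>i_0$, write $\varepsilon=\varepsilon_i$ and $S=S_i$, and put $R=T_{i^+}/S$. Define a polynomial $\Psi(s)=\sum_{r=0}^m\psi_rs^r$ and a number $D$ by
$$\begin{cases}\Psi(s)=R^{-m}+s,\quad D=S,&\text{if }p<2,\\ \Psi(s)=R^{-m}+(1-s)^m,\quad D=RS,&\text{if }p>2.\end{cases}$$
The coefficients $\psi_r$ are $O(1)$, and $\Psi\ge R^{-m}$ on $[0,1]$. The function
$$G(t)=\bigl(\Psi(e^{-t/D})/\Psi(1)\bigr)^{2-p}$$
satisfies
$$G(t)\ge C^{-1}\quad(0\le t\le S),\qquad G(t)\le C(1+t/S)^{-2}\quad(0\le t\le RS).\tag{3.4}$$
Indeed, if $p<2$, then $(e^{-t/S}/2)^{2-p}\le G(t)\le R^{-2}+e^{-(2-p)t/S}$. If $p>2$, then
$$G(t)=\bigl(1+[R(1-e^{-t/D})]^m\bigr)^{2-p},$$
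where $t/(2S)\le R(1-e^{-t/D})\le t/S$ for $t\le RS$, and $m(p-2)\ge2$.

Next define positive numbers by
$$\delta^\nu=\varepsilon^2R^{-m},\qquad\tau_0=\delta\varepsilon\Psi(1),\qquad\kappa^2=\frac{\tau_0^{p-2}}{\varepsilon S},\qquad\kappa_0=\frac{\delta^2}{T_{i^+}},\qquad\frac{\kappa_r^q}{1+\kappa_r^q}=\frac rD\quad(1\le r\le m).$$
Since $i^+-i=O(i^{2/3})$, we have $\log R=O(i^{5/3})$. Consequently,
$$\varepsilon,\ R^{-m},\ \delta,\ \tau_0\in[e^{-Ci^{5/3}},1],\qquad\kappa\le e^{-i^2+Ci^{5/3}},\qquad D\ge e^{2i^2}.\tag{3.5}$$
For large $l_0$, the numbers $\kappa_r$ are well defined, $1/D\le\delta^\nu$, and each of $\tau_0,\kappa,\kappa_0,\dots,\kappa_m$ is at most $\varepsilon$.

Divide the unit vectors of $\ell_p$ into blocks of size $2m+3$, one block for each pair $(i,b)$ with $i>i_0$ and $b\in B_i$. Denote the unit vectors of one block by
$$\mathbf a^+,\ \mathbf a^-,\ \mathbf c_1,\dots,\mathbf c_m,\ \mathbf h_0,\dots,\mathbf h_m,$$
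and put $\mathbf a=\mathbf a^++\mathbf a^-$ and $\mathbf d=\mathbf a^+-\mathbf a^-$.

Let $M$ be the closed span of the vectors $\mathbf d,\mathbf h_0,\dots,\mathbf h_m$ of all blocks. Let $W$ be the closed span of $Y$ and the vectors $\mathbf a,\mathbf c_1,\dots,\mathbf c_m$ of all blocks. Then $E=W\oplus M$ and $J(W)\subset M^\perp$. By Lemma 2.1, $P_M$ is the linear projection onto $M$ along $W$.

Define $L:M\to W$ on the block $(i,b)$ by
$$L\mathbf d=\kappa b,\qquad L\mathbf h_0=\kappa_0\mathbf a,\qquad L\mathbf h_r=\kappa_r(\mathbf c_r+\delta\psi_r\mathbf a)\quad(1\le r\le m).$$
These images have norm $O(\varepsilon_i)$, and $\sum_i|B_i|\varepsilon_i<\infty$. Hence $L$ is a bounded operator, and
$$N=\{\mu+L\mu:\mu\in M\}$$
is a closed subspace.

The sum $M+N=M+L(M)$ contains every block and every $K_i$. Two different indices with the same value of $l(i)=l$ give different hyperplanes $K_i$ of $Y_{l+1}$. Thus $\overline{M+N}$ contains every $Y_l\oplus\ell_p$.

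Finally, take
$$z_0=e_{l_0}+\sum_{(i,b)}\bigl(\tau_0\mathbf a+\varepsilon_i(\mathbf c_1+\dots+\mathbf c_m)\bigr)\in W,$$
where each summand uses the vectors and parameters of its own block. Then $P_Mz_0=0$, and $\|z_0\|\le2$ for large $l_0$. None of these choices depends on $\{\theta_n\}$.

**Step 3. The switches.** Let $\sum\theta_n=\infty$, and put $t_n=\theta_0+\dots+\theta_{n-1}$. Write
$$\tilde z_n=z_n-P_Nz_n=z_n+\mu_n+L\mu_n,\qquad\mu_n\in M.$$
The description of $P_M$ gives $z_n\in W$ and
$$z_{n+1}=z_n+\theta_nL\mu_n.\tag{3.6}$$
Moreover, $\|\tilde z_n\|\le\|z_n\|$ and $\|z_{n+1}\|\le\|(1-\theta_n)z_n+\theta_n\tilde z_n\|\le\|z_n\|$. So all these vectors have norm at most $2$.

Let $\tilde x_n$ be the $Y$-component of $\tilde z_n$, and put $F_n(b)=\langle b,j(\tilde x_n)\rangle$. In a fixed block $(i,b)$, write the components of $z_n$ and $\tilde z_n$ as
$$\tau_n\mathbf a+\sum_{r=1}^my_{r,n}\mathbf c_r\qquad\text{and}\qquad\tilde\tau_n\mathbf a+\sum_{r=1}^m\tilde y_{r,n}\mathbf c_r+\eta_n\mathbf d+\sum_{r=0}^m\zeta_{r,n}\mathbf h_r .$$
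By Lemma 2.1, $j(\tilde z_n)$ annihilates $\mathbf h_r+L\mathbf h_r$ and $\mathbf d+L\mathbf d$. For $1\le r\le m$, this gives
$$j(\zeta_{r,n})=-\kappa_r\Bigl(j(\tilde y_{r,n})+\delta\psi_r\bigl[j(\tilde\tau_n+\eta_n)+j(\tilde\tau_n-\eta_n)\bigr]\Bigr),\tag{3.7}$$
and it also gives
$$j(\tilde\tau_n+\eta_n)-j(\tilde\tau_n-\eta_n)=-\kappa F_n(b).\tag{3.8}$$

We first show that the coordinates $y_{r,n}$ act as clocks. The square bracket in (3.7) is $O(1)$, and $j^{-1}$ is $\nu$-Hölder on bounded intervals. Hence
$$\tilde y_{r,n}-y_{r,n}=\kappa_r\zeta_{r,n}=-\kappa_r^q\bigl(\tilde y_{r,n}+O(\delta^\nu)\bigr).$$
With $\lambda=r/D$, this becomes $\tilde y_{r,n}-y_{r,n}=-\lambda(y_{r,n}+O(\delta^\nu))$. By (3.6),
$$y_{r,n+1}=(1-\theta_n\lambda)y_{r,n}+\theta_n\lambda\,O(\delta^\nu).$$
The sequence $\varepsilon e^{-\lambda t_n}$ has the same initial value. It satisfies a recursion of the same form, because $0\le e^{-s}-1+s\le s^2/2$ for $s\geq0$ and $\lambda=O(\delta^\nu)$. At each step, the new difference of the two sequences is therefore a convex combination of the old difference and a number of size $O(\delta^\nu)$. Induction bounds the difference by $O(\delta^\nu)$, uniformly in $n$. Since $\tilde y_{r,n}-y_{r,n}=O(\lambda)$, we obtain
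$$\tilde y_{r,n}=\varepsilon e^{-rt_n/D}+O(\delta^\nu)\quad\text{for all }n.\tag{3.9}$$

The quantity $\tau_n-\delta\sum_{r=1}^m\psi_ry_{r,n}$ starts at $\delta\varepsilon\psi_0$. It changes by $\theta_n\kappa_0\zeta_{0,n}$ from $z_n$ to $z_{n+1}$, and by $\kappa_0\zeta_{0,n}$ from $z_n$ to $\tilde z_n$. Since $|\zeta_{0,n}|\le2$, its total change is $O(\delta^2)$ as long as $t_n\le T_{i^+}$. Together with (3.9) and $\delta^\nu=\varepsilon^2R^{-m}$, this yields
$$\tilde\tau_n=\delta\bigl(\varepsilon\Psi(e^{-t_n/D})+O(\delta^\nu)\bigr)=\delta\varepsilon\Psi(e^{-t_n/D})\bigl(1+O(\varepsilon)\bigr)\qquad(t_n\le T_{i^+}).\tag{3.10}$$

We now turn to (3.8). The function $H(\eta)=j(\tilde\tau_n+\eta)-j(\tilde\tau_n-\eta)$ is odd and strictly increasing. So, for every $n$,
$$\kappa\eta_n=-g_n^{i,b}F_n(b)\quad\text{with some }g_n^{i,b}\ge0 .$$
Suppose that $t_n\le T_{i^+}$. By (3.5) and (3.10), $\tilde\tau_n\ge e^{-Ci^{5/3}}$. The mean value theorem gives
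$$C^{-1}\tilde\tau_n^{\,p-2}\le H(\eta)/\eta\le C\tilde\tau_n^{\,p-2}\qquad(0<|\eta|\le\tilde\tau_n/2).$$
For large $l_0$, the bound on $\kappa$ in (3.5) implies $|\kappa F_n(b)|<H(\tilde\tau_n/2)$. Hence $|\eta_n|<\tilde\tau_n/2$, and $g_n^{i,b}$ lies between two constant multiples of
$$\kappa^2\tilde\tau_n^{\,2-p}=\frac{1+O(\varepsilon)}{\varepsilon S}\,G(t_n).$$
If $F_n(b)=0$, we choose $g_n^{i,b}$ equal to this number. From (3.4) we conclude that
$$g_n^{i,b}\ge\frac1{C\varepsilon_iS_i}\quad(t_n\le S_i),\qquad g_n^{i,b}\le\frac{CS_i}{\varepsilon_i(S_i+t_n)^2}\quad(t_n\le T_{i^+}).\tag{3.11}$$

For $i\ge i_0$, let $n_i$ be the first $n$ with $t_n\ge T_i$. For $i>i_0$, put
$$I_i=\{n:n<n_{i-1}\}\cup\{n:n_i\le n<n_{i^+}\}.$$
The switches with index $i$ are almost closed on $I_i$, in the sense that
$$\sum_{n\in I_i}\theta_ng_n^{i,b}+\max_{n\in I_i}g_n^{i,b}\le C\varepsilon_i.\tag{3.12}$$
Indeed, by (3.11), the first part of $I_i$ contributes at most $C(T_{i-1}+1)/(\varepsilon_iS_i)=O(\varepsilon_i)$. Since $t_{n+1}\le S_i+t_n$, the second part contributes at most
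$$\frac{CS_i}{\varepsilon_i}\int_{T_i}^\infty\frac{dt}{t^2}=C\varepsilon_i.$$
The maximum is at most $C/(\varepsilon_iS_i)\le C\varepsilon_i$.

**Step 4. The motion in $Y$.** The $Y$-components satisfy
$$\tilde x_n=x_n-\sum_{k>i_0}\sum_{b\in B_k}g_n^{k,b}F_n(b)\,b,\qquad x_{n+1}=(1-\theta_n)x_n+\theta_n\tilde x_n.\tag{3.13}$$
The series converges absolutely, because $|\kappa\eta_n|\le2\varepsilon_k$ in each block $(k,b)$. By (p3) and convexity,
$$\Delta_n:=\|x_n\|^p-\|\tilde x_n\|^p\ge p\sum_{k,b}g_n^{k,b}F_n(b)^2,\qquad\|x_{n+1}\|^p\le\|x_n\|^p-\theta_n\Delta_n.\tag{3.14}$$
Thus $\|x_n\|$ is nonincreasing, $\|\tilde x_n\|\le\|x_n\|\le1$, and $\sum\theta_n\Delta_n\le1$.

Put $\omega_i=e^{-i/4}$. Fix $i>i_0$, let $l=l(i)$, and put $\rho_i=\langle x_{n_i},f_i\rangle$. Consider the window $n_{i-1}\le n<n_i$.

If $k>i$, then $I_k$ contains every $n<n_i$. If $k>i_0$ and $(l-1)^3<k<i$, then $k^+\ge(l+1)^3\ge i$, so $I_k$ contains the window. Since $(l-1)^3\ge i/2$ for $l\ge9$,
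$$\sum_{k>\max\{i_0,(l-1)^3\}}|B_k|\varepsilon_k\le C\omega_i.$$
By (3.3), $f_i$ annihilates the directions belonging to all remaining indices $k$. So (3.12) and (3.13) give, throughout the window,
$$\langle x_n,f_i\rangle=\rho_i+O(\omega_i),\qquad\langle\tilde x_n,f_i\rangle=\rho_i+O(\omega_i).\tag{3.15}$$
The vector $x_0$ and all directions with $k\le i$ belong to $Y_{l+1}$. The same estimates therefore give $\operatorname{dist}(\tilde x_n,Y_{l+1})=O(\omega_i)$. Since $Y_{l+1}=\mathbb Rv_i\oplus K_i$, we can write
$$\tilde x_n=\rho_iv_i+x'+x'',\qquad x'\in K_i,\quad\|x'\|=O(1),\quad\|x''\|=O(\omega_i).\tag{3.16}$$

The indices $n$ with $T_{i-1}\le t_n\le S_i$ lie in the window, and their weights $\theta_n$ add up to at least $S_i-T_{i-1}-1\ge S_i/2$. One of them therefore satisfies $\Delta_n\le2/S_i$. For this $n$, (3.11) and (3.14) give $|F_n(b)|\le C\varepsilon_i^{1/2}$ for all $b\in B_i$. By (p4),
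$$|\langle x',j(\tilde x_n)\rangle|\le C|B_i|\varepsilon_i^{1/2}\le C\omega_i .$$
Applying (p3) to (3.16), we get $\|\tilde x_n\|^p\le|\rho_i|^p+C\omega_i$. Hence
$$\|x_{n_i}\|^p\le\|x_n\|^p=\|\tilde x_n\|^p+\Delta_n\le|\rho_i|^p+C\omega_i .$$
On the other hand, testing with $f_i$ gives $\|(x_{n_i}+\rho_iv_i)/2\|\ge|\rho_i|$. Lemma 2.3 now yields
$$\|x_{n_i}-\rho_iv_i\|\le C\omega_i^{1/\bar p}.\tag{3.17}$$
This also holds for $i=i_0$ with $\rho_{i_0}=1$, because every $I_k$ contains all $n<n_{i_0}$.

Use (3.15) at $n=n_{i-1}$, together with (3.17) for $i-1$. Since $|\rho_{i-1}|\le1$,
$$|\rho_i-\rho_{i-1}|\le1-\langle v_{i-1},f_i\rangle+C\omega_{i-1}^{1/\bar p}.$$
By (3.2), the sum of the right-hand sides is at most $\frac12$ for large $l_0$. Hence $\rho_i\to\rho\ge\frac12$. Assertions 1 and 2 follow from (3.17), with $k_l=n_{l^3}$.

Suppose finally that a subsequence of $\{x_n\}$ converges in norm to $x$. By (3.13), $x$ lies in the closure of $\bigcup_lY_l$, so $\langle x,f_i\rangle\to0$. By (3.15), however, $\langle x,f_i\rangle\to\rho$ along the indices of the corresponding windows. This contradiction proves assertion 3. $\square$

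*Proof of Theorem 3.1* Apply Proposition 3.2 to $Y=\ell_p$, its unit vectors $e_l$, and $Y_l=\operatorname{span}\{e_1,\dots,e_l\}$. This proves the theorem in $\ell_p\oplus_p\ell_p=\ell_p$ when $\sum\theta_n=\infty$. The bound $\|z_n\|\ge\frac12$ then holds for arbitrary weights, since any finite list of weights can be continued to a sequence with divergent sum.

A general infinite-dimensional $L^p$ space contains disjointly supported unit vectors $\chi_1,\chi_2,\dots$. Their closed span $E_0$ is isometric to $\ell_p$ and is the range of the bounded projection $z\mapsto\sum_k\langle z,j(\chi_k)\rangle\chi_k$. The kernel $E_1$ of this projection is annihilated by $J(E_0)$. Place the example in $E_0$, and replace $M$ by $M\oplus E_1$. By Lemma 2.2 the iterates do not change, and the sum of the two subspaces is now dense in $E$. $\square$

**Remark 1** With $\theta_n=1$, Theorem 3.1 disproves Stiles' conjecture and shows that closedness of the sum cannot be omitted from the theorems of Deutsch [9] and Pinkus [10]. Combined with von Neumann's theorem, it shows that (1.3) converges for all data in an infinite-dimensional $L^p$ space, $1<p<\infty$, if and only if $p=2$.

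We now return to generalized projections.

**Corollary 3.3** *Let $E$ be an infinite-dimensional $L^p$ space, where $1<p<\infty$ and $p\ne2$. There are closed subspaces $U,V$ with $U\cap V=\{0\}$, and a point $w_0\in U$, such that for every $\{\beta_n\}\subset[0,1]$ the sequence (1.2) satisfies $\|w_n\|\ge\frac12$ for all $n$. If $\sum(1-\beta_n)=\infty$, it has no norm convergent subsequence. In particular, $(\Pi_U\Pi_V)^nw_0$ diverges in norm.*

*Proof* Apply Theorem 3.1 in the $L^q$ space $E^*$. Let $U,V\subset E$ be the annihilators of $M,N$, and put $w_0=J^{-1}z_0$. Density of $M+N$ gives $U\cap V=\{0\}$, and $P_Mz_0=0$ gives $w_0\in U$. By Lemma 2.1, $z_n=Jw_n$ satisfies (3.1) with $\theta_n=1-\beta_n$. Now use (p1). $\square$

**Remark 2** For the same $U$ and $V$, the anchored method (1.1) converges strongly to $0$ under the conditions of [4, Theorem 3.1]. Corollary 3.3 shows that no choice of the weights $\beta_n$, even an adaptive one, can replace the anchor.

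**Remark 3** Dykstra's algorithm with generalized projections [20, 21] stores a correction for each set. The corrections start at $0$. When the set $U$ is used, the current point $w$ and its correction $d$ are replaced by
$$w'=\Pi_UJ^{-1}(Jw+d),\qquad d'=Jw+d-Jw'.$$
If $U$ is a subspace, Lemma 2.1 shows that its corrections lie in $U^\perp$ and that $w'=\Pi_Uw$. So this algorithm, started with the set $V$, also diverges in the situation of Corollary 3.3.

Our next application concerns greedy approximation. A *dictionary* is a symmetric set $\mathcal D$ of unit vectors with dense linear span. The *$X$-greedy algorithm* [11] repeatedly replaces a residual $f$ by $f-\lambda g$, where $\lambda\in\mathbb R$ and $g\in\mathcal D$ minimize $\|f-\lambda g\|$.

**Corollary 3.4** *Let $E$ be an infinite-dimensional $L^p$ space, where $1<p<\infty$ and $p\ne2$. There are a dictionary and a starting point for which all residuals of the $X$-greedy algorithm exist and are unique, have norm at least $\frac12$, and form a sequence that diverges in norm.*

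*Proof* Take $M,N,z_0$ from Theorem 3.1, and let $\mathcal D$ be the set of unit vectors of $M\cup N$. If a residual $f$ satisfies $P_Mf=0$, then $\|f-v\|>\|f\|\ge\|f-P_Nf\|$ for every nonzero $v\in M$. So the next residual is uniquely determined and equals $f-P_Nf$. Its metric projection onto $N$ is $0$, and the same argument applies with $M$ and $N$ interchanged. Every second residual is therefore a term of (1.3). The norms of the residuals are nonincreasing, so the claim follows. $\square$

Stiles' conjecture does hold when both moduli are of power type $2$. The proof adapts the argument of Jones [12], and we include it only to locate the boundary of Theorem 3.1.

**Proposition 3.5** *If $E$ is $2$-uniformly convex and $2$-uniformly smooth, then (1.3) converges strongly to $z_0-P_{\overline{M+N}}\,z_0$ for all closed subspaces $M,N$ and all $z_0\in E$.*

*Proof* In such a space, $J$ is Lipschitz and $\phi(x,y)\ge c\|x-y\|^2$ for some $c>0$ [22]. Let $r_0=z_0,r_1,r_2,\dots$ be the residuals after the individual projections, and put $a_n=\|r_n-r_{n-1}\|$. Since $\phi(r_{n-1},r_n)=\|r_{n-1}\|^2-\|r_n\|^2$, the limit $\sigma=\lim\|r_n\|$ exists and $\sum a_n^2<\infty$.

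For $n\ge2$, each of $M$ and $N$ is annihilated by $Jr_n$ or by $Jr_{n-1}$. Thus, with constants $C_1,C_2$ independent of $n$,
$$|\langle r_n-r_0,Jr_n\rangle|\le C_1a_n\sum_{k\le n}a_k\le C_2\sqrt n\,a_n .$$
Choose a subsequence along which $\sqrt n\,a_n\to0$ and $Jr_n$ converges weakly to some $f$. Then $f\in(M+N)^\perp$ and $\|f\|\le\sigma$, so
$$\sigma^2=\langle r_0,f\rangle\le\sigma\operatorname{dist}(r_0,M+N).$$
Hence $\{r_n\}$ is a minimizing sequence for the norm on $r_0+\overline{M+N}$. It converges to the minimizer by uniform convexity. $\square$

**Remark 4** The space $\ell_p$ is $\min\{p,2\}$-uniformly smooth and $\max\{p,2\}$-uniformly convex. Hence, for $1<s\le2\le t<\infty$, Stiles' conjecture holds in all spaces that are $s$-uniformly smooth and $t$-uniformly convex exactly when $s=t=2$.

## 4 Further examples

We keep the assumptions $1<p<\infty$ and $p\ne2$. The first two examples combine Proposition 3.2 with two-valued functions of the kind used by Opial [23].

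Let $\xi_1,\xi_2,\dots$ be the coordinate variables on a product probability space. Each is distributed like a variable $\xi$ that equals $as$ with probability $\frac13$ and $-s$ with probability $\frac23$. Here $a>0$ is specified below, and $s>0$ is chosen so that $\mathbb E|\xi|^p=1$. Let $\Omega$ be the disjoint union of two copies $\Omega_0,\Omega_1$ of this probability space, and put
$$Y=L^p(\Omega),\qquad e_l=\xi_l\,1_{\Omega_{l\bmod2}} .$$
These unit vectors satisfy (h2).

The space $Y\oplus_pL^p(0,1)$ is isometric to $L^p(0,1)$. Embed $\ell_p$ into its second summand as in the proof of Theorem 3.1. Lemma 2.2 then transfers the examples below from $Y\oplus_p\ell_p$ to $L^p(0,1)$. The transfer preserves the iterates and, where it holds, the density of the sum.

**Example 4.1** Take $a=2^{q-1}$, so that $\mathbb Ej(\xi)=0$ and $\mathbb E\xi\ne0$. Let $Y_l$ consist of the functions that depend only on $\xi_1,\dots,\xi_l$ on each of the two copies. Then (h1) and (h3) hold, and $\bigcup_lY_l$ is dense in $Y$. Thus Proposition 3.2 gives subspaces with dense sum.

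If $\sum\theta_n=\infty$, then $\int_{\Omega_0}x_{k_l}$ tends to $\rho\,\mathbb E\xi\ne0$ along even $l$ and to $0$ along odd $l$. Hence *the alternating algorithm can fail to converge weakly in $L^p(0,1)$*. By the proof of Corollary 3.4, so can the $X$-greedy algorithm. The weak convergence theorem of [15] therefore does not extend to $L^p(0,1)$.

**Example 4.2** Take $a=2$, so that $\mathbb E\xi=0$ and $\mathbb Ej(\xi)\ne0$. Let $Y_l=\operatorname{span}\{e_1,\dots,e_l\}$. Then (h1) holds, and (h3) follows from independence.

Let $\sum\theta_n=\infty$. By (p2), $\int_{\Omega_0}j(x_{k_l})$ tends to $\rho^{p-1}\mathbb Ej(\xi)\ne0$ along even $l$ and to $0$ along odd $l$. Since $\|z_n\|$ has a positive limit, $\{Jz_n\}$ does not converge weakly.

Now dualize as in Corollary 3.3, and interchange the names of $p$ and $q$. We obtain *two closed subspaces of $L^p(0,1)$ and a starting point for which (1.2) fails to converge weakly whenever $\{\beta_n\}\subset[0,1]$ and $\sum(1-\beta_n)=\infty$*. We do not assert that these subspaces have trivial intersection.

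**Example 4.3** Let $E$ be the $\ell_2$-sum of $\ell_2$ and countably many copies of the three-dimensional space $\ell_p^3$. It is uniformly convex and uniformly smooth [24], and it is $3^{|1/2-1/p|}$-isomorphic to $\ell_2$. We show that (1.3) can diverge in $E$.

Carry out Step 1 in $Y=\ell_2$, with its unit vectors and with exponent $2$ in place of $p$. In Step 2, make the following changes.

- The vectors $\mathbf c_r$ and $\mathbf h_r$ are Euclidean coordinate vectors.
- In each block, $\mathbf a^+$, $\mathbf a^-$ and one further vector $\mathbf a^0\in W$ are the unit vectors of a copy of $\ell_p^3$. The coefficient of $\mathbf a^0$ in $z_0$ is $\varepsilon$, and it never changes.
- The numbers $\kappa_1,\dots,\kappa_m$ are defined with $2$ in place of $q$, and $\kappa^2=(\tau_0/\varepsilon)^{p-2}/(\varepsilon S)$.

All other parameters stay as they were.

The mapping $J$ is the identity on the Euclidean coordinates. On a copy of $\ell_p^3$ it equals $\Lambda^{2-p}j$, where $\Lambda$ is the norm of that component. Thus $J(W)\subset M^\perp$ still holds. Equation (3.7) becomes $\zeta_{r,n}=-\kappa_r(\tilde y_{r,n}+O(\delta))$, and (3.9) and (3.10) follow as before.

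In (3.8), the function $H$ becomes the derivative of the even, strictly convex function
$$\eta\mapsto\tfrac12\Lambda^2=\tfrac12\bigl(\varepsilon^p+|\tilde\tau_n+\eta|^p+|\tilde\tau_n-\eta|^p\bigr)^{2/p}.$$
So $H$ is again odd and strictly increasing. If $t_n\le T_{i^+}$ and $0<|\eta|\le\tilde\tau_n/2$, then $\varepsilon\le\Lambda\le C\varepsilon$. Hence $H(\eta)/\eta$ is comparable to $(\tilde\tau_n/\varepsilon)^{p-2}$. With the new value of $\kappa$, this gives (3.11) and (3.12).

Step 4 does not use $p\neq2$, so it applies with exponent $2$. Consequently, $\{z_n\}$ has no norm convergent subsequence.

**Remark 5** Letting $p\to2$ in Example 4.3, we find for every $\epsilon>0$ a uniformly convex and uniformly smooth space that is $(1+\epsilon)$-isomorphic to $\ell_2$ and in which Stiles' conjecture fails.

## References

1. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15-50. Dekker, New York (1996)
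2. Matsushita, S, Takahashi, W: Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces. *Fixed Point Theory Appl.* **2004**(1), 37-47 (2004)
3. Nilsrakoo, W, Saejung, S: Strong convergence theorems by Halpern-Mann iterations for relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput.* **217**, 6577-6586 (2011)
4. Wu, HC, Cheng, CZ: Modified Halpern-type iterative methods for relatively nonexpansive mappings and maximal monotone operators in Banach spaces. *Fixed Point Theory Appl.* **2014**, 237 (2014)
5. Hundal, HS: An alternating projection that does not converge in norm. *Nonlinear Anal.* **57**, 35-61 (2004)
6. von Neumann, J: On rings of operators. Reduction theory. *Ann. Math.* **50**, 401-485 (1949)
7. Stiles, WJ: A solution to Hirschfeld's problem. *Nieuw Arch. Wiskd.* (3) **13**, 116-119 (1965)
8. Bargetz, C, Medjic, E: On the rate of convergence of iterated Bregman projections and of the alternating algorithm. *J. Math. Anal. Appl.* **481**, 123482 (2020). arXiv:1905.00605
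9. Deutsch, F: The alternating method of von Neumann. In: Schempp, W, Zeller, K (eds.) *Multivariate Approximation Theory*, pp. 83-96. Birkhäuser, Basel (1979)
10. Pinkus, A: The alternating algorithm in a uniformly convex and uniformly smooth Banach space. *J. Math. Anal. Appl.* **421**, 747-753 (2015)
11. Temlyakov, VN: *Greedy Approximation*. Cambridge University Press, Cambridge (2011)
12. Jones, LK: On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Stat.* **15**, 880-882 (1987)
13. Livshits, ED: Convergence of greedy algorithms in Banach spaces. *Math. Notes* **73**, 342-358 (2003)
14. Ganichev, M, Kalton, NJ: Convergence of the weak dual greedy algorithm in $L_p$-spaces. *J. Approx. Theory* **124**, 89-95 (2003)
15. Dilworth, SJ, Kutzarova, D, Shuman, KL, Temlyakov, VN, Wojtaszczyk, P: Weak convergence of greedy algorithms in Banach spaces. *J. Fourier Anal. Appl.* **14**, 609-628 (2008)
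16. Paszkiewicz, A: The Amemiya-Ando conjecture falls. arXiv:1203.3354 (2012)
17. Kopecká, E, Müller, V: A product of three projections. *Stud. Math.* **223**, 175-186 (2014)
18. Cioranescu, I: *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*. Kluwer Academic, Dordrecht (1990)
19. Lindenstrauss, J, Tzafriri, L: *Classical Banach Spaces I, II*. Springer, Berlin (1977, 1979)
20. Censor, Y, Reich, S: The Dykstra algorithm with Bregman projections. *Commun. Appl. Anal.* **2**, 407-419 (1998)
21. Bauschke, HH, Lewis, AS: Dykstra's algorithm with Bregman projections: a convergence proof. *Optimization* **48**, 409-427 (2000)
22. Xu, HK: Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16**, 1127-1138 (1991)
23. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **73**, 591-597 (1967)
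24. Day, MM: Some more uniformly convex spaces. *Bull. Am. Math. Soc.* **47**, 504-507 (1941)
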